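\documentclass[10pt,conference]{IEEEtran}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Constant-Competitive Delay Scheduling for OFDM Broadcast Channels
with Unknown I.I.D.\ Fading and a Small Rate Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \sloppy

\begin{abstract}
A causal scheduling policy is constructed for the Orthogonal Frequency
Division Multiplexing (OFDM) broadcast channel (BC) whose mean weighted
delay is within a constant factor of that of every schedule, even one that
knows all future arrivals and channel states. The guarantee requires rates
$1+\epsilon$ times those of the competitor, fading that is i.i.d.\ over the
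slots, and traffic that does not depend on the fading. Otherwise the
traffic and the fading law are arbitrary, and the policy knows neither in
advance. The factor is $O(\epsilon^{-7})$ and does not depend on the number
of users, the number of subcarriers or the load. For stationary fading with
a known bound $\tau$ on a uniform mixing time, the guarantee holds after
adding $O(\tau)$ slots to the mean delay of the competitor. The policy
refines the idle state prediction of Zhou and Wunder. We also show that a
factor of order $1/\epsilon$ is unavoidable, and that prediction from the
ergodic capacity region has no such guarantee for general delay weights.
\end{abstract}

\section{Introduction}
Throughput in a multiuser fading system can be optimized by a single
universal rule. Maximizing the queue-weighted sum of rates stabilizes every
load inside the capacity region, with no knowledge of the statistics
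\cite{TE92,TE93}. The corresponding results for delay are much more
restricted. Exactly optimal policies are known under symmetry assumptions
\cite{TE93,YC03}. Asymptotically optimal ones are known for a fixed system
in heavy traffic \cite{St04,ES12,XSRG26}. Guarantees for many users have
been obtained mainly for ON/OFF channels \cite{Ne08,JGLS13}. If the channel
is chosen by an adversary, even stability may be impossible for a causal
scheduler \cite{AZ05}.

Zhou and Wunder \cite{ZW07} sought a delay-optimal policy for the fading
OFDM BC. They considered the optimal way to empty given buffers over a
static channel, and found that it maximizes a weighted sum rate in which
each weight is proportional to the time until the queue becomes idle. For a
dynamic system they proposed to recompute these idle times in every slot,
ignoring future arrivals and replacing the future channel by the ergodic
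capacity region. The delay of this policy under ongoing arrivals was
evaluated by simulation.

For a \emph{fixed} rate region the same principle has since been analyzed
in online scheduling, where the algorithm is given $1+\epsilon$ times the
speed of its competitor \cite{KP00}. Chen, Im and Petety \cite{CIP25}
proved that following the optimal schedule for the remaining jobs is
constant-competitive for weighted flow time under a substitutes condition.
J\"ager, Lindermayr and Zondervan \cite{JLZ26a,JLZ26b} treated a larger
class of regions, and obtained the ratio $O(\epsilon^{-2})$ without
knowledge of the job sizes. They also showed that no constant speed
suffices for general packing polytopes. In these results the region is
known and does not fluctuate. Under fading, a scheduler has to decide in
addition whether to wait for a good state whose probability it does not
know, while its competitor may know exactly when that state will occur.

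In this paper we show that neither the randomness of the channel nor the
ignorance of its law costs more than a constant factor. With a rate margin
$\epsilon$, i.i.d.\ fading and any traffic that is independent of the
fading, one explicit policy has at most $O(\epsilon^{-7})$ times the mean
delay of the best noncausal schedule. For uniformly mixing stationary
fading, a term proportional to the mixing time is added
(Theorem~\ref{thm:main}). To our knowledge, this is the first such
guarantee for the fading BC that is uniform in the number of users, the
fading law and the traffic. For static channels the bounds of
\cite{CIP25,JLZ26b} are better, and our constants are far too large to be
used as design values.

The policy keeps the two-layer form of \cite{ZW07}: the weights are fixed
before the channel state is seen, and the physical layer maximizes a
weighted sum rate. It differs in three respects. The service of a packet in
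one slot is clipped at a small fraction of its size. The idle times are
learned by stochastic approximation from the observed states. Finally, the
weight of a packet is lowered whenever the packet is served.

Section~II describes the model. Section~III defines the performance
criterion and derives the property of the capacity region on which the
analysis rests. Section~IV contains the policy and the main theorem.
Section~V gives lower bounds, and Section~VI concludes.

\section{System Model}
\subsection{Physical layer}
There are $M$ users, $K$ subcarriers and a power budget $\bar P>0$ in every
slot. A channel state $\mathbf h$ determines the noise-normalized gains
$g_{m,k}\ge0$. Write $m'\prec_k m$ if user $m'$ is stronger than user $m$ on
subcarrier $k$, with ties broken by index. The capacity region
$\C(\mathbf h)$ consists of all $r\in\R_+^M$ with
\begin{equation}\label{eq:rate}
r_m\le\sum_{k=1}^K\log\Big(1+\frac{g_{m,k}\,p_{m,k}}
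{1+g_{m,k}\sum_{m'\prec_k m}p_{m',k}}\Big)
\end{equation}
for some powers $p_{m,k}\ge0$ of sum at most $\bar P$ \cite{Ts97,LG01}. It
is compact, convex and down-closed in $\R_+^M$. The state in slot
$n=1,2,\dots$ is $\mathbf h^n$.

\begin{definition}\label{def:mix}
The fading is $(\tau,\delta)$\emph{-mixing}, for an integer $\tau\ge1$, if
it is stationary and, for every $n$ and every measurable set $\mathcal E$,
almost surely
\begin{multline*}
\Pr\{(\mathbf h^{n+\tau},\mathbf h^{n+\tau+1},\dots)\in\mathcal E\mid
\mathbf h^1,\dots,\mathbf h^n\}\\
\ge(1-\delta)\Pr\{(\mathbf h^1,\mathbf h^2,\dots)\in\mathcal E\}.
\end{multline*}
\end{definition}

I.i.d.\ fading, as in the simulations of \cite{ZW07}, has $\tau=1$ for
every $\delta$. A finite $\tau$ exists for every $\delta>0$ if the fading
is stationary with a finite range of dependence, or is a stationary
irreducible aperiodic finite Markov chain. The gains of different users and
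subcarriers may be dependent in any way.

\subsection{Medium access control layer}
The traffic is an arbitrary finite set $\J$ of packets. Packet $j$ belongs
to user $m(j)$, arrives at the start of slot $a_j$, has $b_j>0$ bits and
costs $c_j>0$ per bit and slot. Bits are divisible. The traffic is fixed in
advance, so random traffic independent of the fading is covered by
conditioning. For $x\in\R^{\J}$, let $\Pi x\in\R^M$ be the vector of
per-user sums.

A schedule of \emph{speed} $s$ sends in slot $n$ a vector $x\ge0$ of
waiting bits with $\Pi x\in s\,\C(\mathbf h^n)$. Let $q_j^n$ be the backlog
of packet $j$ at the start of slot $n$, with $q_j^n=0$ for $n<a_j$. The
total bit delay and the total packet delay are
\[
D=\sum_{n,j}c_jq_j^n,\qquad
D_{\rm pk}=\sum_{n,j}c_jb_j\mathbf 1\{q_j^n>0\}.
\]
Put $B=\sum_jc_jb_j$. Then $B\le D\le D_{\rm pk}$, and $D/B$ is the
weighted mean delay of a bit. The criterion of \cite{ZW07} is obtained when
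$c_j$ is the reciprocal of the mean arrival rate of user $m(j)$.

\section{Competitive Delay and the Weighted Sum Rate}
\subsection{Definition of competitive delay}
A policy is \emph{causal} if its decision in slot $n$ uses only
$\mathbf h^1,\dots,\mathbf h^n$, the packets that have arrived, and private
random numbers. A \emph{reference schedule} is any schedule of speed $1$. It
may depend on the whole traffic and the whole fading sequence. We write
$D^*$ for its expected total bit delay.

\begin{definition}
A causal policy of speed $s$ is $\rho$\emph{-competitive} if
$\E D\le\rho D^*$ for every traffic and every reference schedule.
\end{definition}

A schedule of speed $s$ for the sizes $b_j$ is a schedule of speed $1$ for
the sizes $b_j/s$, with the same mean delay. Speed $1+\epsilon$ therefore
amounts to a comparison, on the same channel, with the optimum at a load
that is higher by the factor $1+\epsilon$.

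\subsection{Submodularity of the weighted sum rate}
Vectors are ordered componentwise, and $\vee$ and $\wedge$ denote the
componentwise maximum and minimum. A function is \emph{submodular} if
$f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. We use the following facts from
\cite{To78}. Let $f(x,y)$ be continuous and submodular on a product of
closed intervals, with $x$ ranging over a nonnegative orthant, and suppose
the minimum over $x$ is always attained. Then $\min_xf(x,y)$ is submodular
in $y$. There is a least minimizer, and it is nondecreasing in $y$. The
same holds for the greatest minimizer if the sets of minimizers are
bounded.

\begin{theorem}\label{thm:sub}
For every state $\mathbf h$ of the OFDM BC, the maximal weighted sum rate
$\sigma_{\mathbf h}(\beta)=\max_{r\in\C(\mathbf h)}\beta\cdot r$ is
submodular on $\R_+^M$.
\end{theorem}

\begin{IEEEproof}
We recall the marginal utility representation of \cite{Ts97,LG01}. Let
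$f_{m,k}(z)=g_{m,k}/(1+g_{m,k}z)$ and $u_k(z)=\max_m\beta_mf_{m,k}(z)$. The
$k$-th term of \eqref{eq:rate} is the integral of $f_{m,k}$ over an
interval of length $p_{m,k}$. If subcarrier $k$ has total power $P_k$,
these intervals partition $[0,P_k]$, with the stronger users first. So the
subcarrier contributes at most $\int_0^{P_k}u_k$ to the weighted sum. This
value is attained. Indeed, $f_{m,k}/f_{m',k}$ is nonincreasing when
$g_{m,k}\ge g_{m',k}>0$, so the strongest maximizer in $u_k(z)$ can only
become weaker as $z$ grows.

Since $u_k$ is nonincreasing, the choice of the $P_k\in[0,\bar P]$ is a
concave program. By Lagrange duality, $\sigma_{\mathbf h}(\beta)$ equals
\[
\min_{\lambda\ge0}\Big\{\lambda\bar P+\sum_k\int_0^{\bar P}
\big(\max\{\lambda,u_k(z)\}-\lambda\big)\,dz\Big\}.
\]
For fixed $k$ and $z$, the function
$\psi(\lambda,\beta)=\max\{\lambda,u_k(z)\}$ is a maximum of nondecreasing
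functions of single coordinates. Hence $\psi(x\vee y)=\psi(x)\vee\psi(y)$
and $\psi(x\wedge y)\le\psi(x)\wedge\psi(y)$, so $\psi$ is submodular. The
expression in braces is thus submodular in $(\lambda,\beta)$, and
minimization over $\lambda$ preserves this.
\end{IEEEproof}

Polyhedra with submodular support functions were studied in \cite{KT03}.
Until the end of Section~IV we use only that $\C(\mathbf h)$ is compact,
convex and down-closed and that $\sigma_{\mathbf h}$ is submodular. The
results therefore also cover subcarrier assignment with time sharing and
given rates $R_{m,k}$, where
$\sigma_{\mathbf h}(\beta)=\sum_k\max_m\beta_mR_{m,k}$. They cover the
Gaussian multiple-access channel with fixed powers as well, since a
polymatroid with rank function $f$ has the submodular support function
$\int_0^\infty f(\{m:\beta_m>z\})\,dz$.

\subsection{Clipped rates}
For a tuple $\omega$ of channel states, let $\C(\omega)$ be the Minkowski
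sum of their regions. Its support function $\sigma_\omega$ is the sum of
theirs, and so is submodular. Fix $\theta>0$. For packet weights
$\mu\in\R^{\J}$ define
\begin{equation}\label{eq:H}
H_\omega(\mu)=\max\{\mu\cdot x:\ 0\le x\le\theta b,\ \Pi x\in\C(\omega)\}.
\end{equation}
Let $X_\omega(\mu)$ be the maximizer of least Euclidean norm. It is a
subgradient of $H_\omega$ at $\mu$, and its $j$-th entry vanishes if
$\mu_j\le0$. The function $H_\omega$ is convex, nondecreasing and
positively homogeneous, and $H_\omega(\mu)=H_\omega(\mu^+)$.

\begin{lemma}\label{lem:dual}
$H_\omega$ is submodular, and
\begin{equation}\label{eq:dual}
H_\omega(\mu)=\min_{\beta\in\R_+^M}\Big\{\sigma_\omega(\beta)
+\theta\sum_jb_j(\mu_j-\beta_{m(j)})^+\Big\}.
\end{equation}
The least minimizer $\beta^\omega(\mu)$ is nondecreasing in $\mu$.
\end{lemma}

\begin{IEEEproof}
Apply the minimax theorem to $\mu\cdot x+\beta\cdot(r-\Pi x)$, with $(x,r)$
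in the compact convex set $[0,\theta b]\times\C(\omega)$. This gives
\eqref{eq:dual}. The minimum is attained, because truncating $\beta$ at
$\max_j\mu_j^+$ does not increase the objective. A convex function of the
difference of two coordinates is submodular. So the objective is submodular
in $(\beta,\mu)$, and the other claims follow.
\end{IEEEproof}

\section{Delay-Competitive Scheduling Policy}
Fix $0<\epsilon\le1$ and put
\begin{equation}\label{eq:par}
s=1+\epsilon,\quad\delta=\frac{\epsilon}{30},\quad
\kappa=\frac4{\delta^3},\quad\theta=\frac{\delta^5}{40}.
\end{equation}
Assume that the fading is $(\tau,\delta)$-mixing. Time is divided into
frames of $L$ slots, of which the last $L'$ are used, where
\[
L=\max\{1,\lceil(\tau-1)/\delta\rceil\},\qquad L'=L-\tau+1.
\]
Then $L\le\tau/\delta$ and $L'\ge(1-\delta)L$. For i.i.d.\ fading a frame
is a single slot. We write $\E_\omega$ for the expectation over a tuple
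$\omega$ distributed as $(\mathbf h^1,\dots,\mathbf h^{L'})$. We may assume
that every user with a packet can receive a positive rate with positive
probability, since otherwise $D^*=\infty$.

\subsection{Idle state prediction for a static channel}
We first study the static problem of \cite{ZW07} in continuous time, for
the average of the clipped regions. The functions in this subsection appear
only in the analysis. Define
\begin{gather*}
F_\omega(\mu)=\int_0^\infty H_\omega(\mu-uc)\,du,\\
H=(1-\delta)\E_\omega H_\omega,\qquad F=(1-\delta)\E_\omega F_\omega.
\end{gather*}
These functions are finite. Both $F_\omega$ and $F$ are convex,
nondecreasing, submodular and homogeneous of degree two, and they depend
only on $\mu^+$. The vector
\begin{equation}\label{eq:Z}
Z_\omega(\mu)=\int_0^\infty X_\omega(\mu-uc)\,du
\end{equation}
is a subgradient of $F_\omega$ at $\mu$. If $\mu_j=c_j\eta_j$, it is the
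backlog cleared on the constant channel $\omega$ by the linearly decreasing
weights $c_j(\eta_j-u)^+$ of \cite{ZW07}.

We have $F(\mu)-F(\mu-\zeta c)=\int_0^\zeta H(\mu-uc)\,du$ for all real
$\zeta$. So $F$ has the two-sided derivative $H(\mu)$ in the direction $c$,
and likewise for $F_\omega$. Hence
\begin{equation}\label{eq:cons}
c\cdot z=H(\mu)\ \ \forall z\in\partial F(\mu),\qquad
c\cdot Z_\omega(\mu)=H_\omega(\mu).
\end{equation}
For a backlog $Y\in\R_+^{\J}$ let
\[
V(Y)=\max_{\nu\ge0}\{\nu\cdot Y-F(\nu)\}.
\]
With $e_j$ the $j$-th unit vector, $F(\nu)\ge\nu_j^2F(e_j)$ for $\nu\ge0$,
and $F(e_j)>0$. So the set of maximizers is nonempty and compact. Let
$\nu(Y)$ be the greatest maximizer. One may think of $V(Y)$ as the least
cost of emptying $Y$, and of $\nu_j(Y)/c_j$ as the correct idle time
prediction.

\begin{lemma}\label{lem:V}
$V$ is nondecreasing and $V(0)=0$. The map $\nu$ is nondecreasing and
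positively homogeneous. Moreover $\nu(Y)\in\partial V(Y)$,
$Y\in\partial F(\nu(Y))$, and
\[
H(\nu(Y))=c\cdot Y,\qquad \nu(Y)\cdot Y=2V(Y).
\]
\end{lemma}

\begin{IEEEproof}
The claims on $V$ and $\partial V$ follow from the definition. The function
$F(\nu)-\nu\cdot Y$ is submodular in $(\nu,Y)$, so $\nu(Y)$ exists and is
nondecreasing. Its homogeneity follows from that of $F$. Since $Y\ge0$ and
$F(\nu)=F(\nu^+)$, the point $\nu(Y)$ is a maximizer over all of $\R^{\J}$.
Thus $Y\in\partial F(\nu(Y))$, and \eqref{eq:cons} gives the first
identity. Optimality along the ray through $\nu(Y)$ gives
$\nu(Y)\cdot Y=2F(\nu(Y))$, and hence the second.
\end{IEEEproof}

The next lemma shows that weights which are too high clear too much
backlog, in the aggregate. This is what makes the idle times learnable. It
is an accretivity property of the kind studied in \cite{BC91}.

\begin{lemma}\label{lem:acc}
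Let $\mu,Y\ge0$, $z\in\partial F(\mu)$ and $w=\nu(Y)+c/\theta$. Put
$\bar\gamma_j=1-w_j^2/\mu_j^2$ if $\mu_j>w_j$, and $\bar\gamma_j=0$
otherwise. Then
\[
\sum_j\bar\gamma_jc_j(z_j-Y_j)\ge0.
\]
\end{lemma}

\begin{IEEEproof}
Take any $v$ and $y\in\partial F(v)$, and let $S=\{j:\mu_j>v_j\}$. We first
show that
\begin{equation}\label{eq:acc}
\sum_{j\in S}c_jz_j\ge\sum_{j\in S}c_jy_j.
\end{equation}
Choose $\zeta>0$ with $\mu_j-\zeta c_j\ge v_j$ on $S$. Write
$\zeta c=d+d'$, with $d$ supported on $S$ and $d'$ off $S$, and let
$\bar\mu=\mu\vee v$. Submodularity for the pairs $(\mu,\bar\mu-d)$ and
$(v,\bar\mu-\zeta c)$ gives
\begin{align*}
F(\mu)-F(\mu-d)&\ge F(\bar\mu)-F(\bar\mu-d),\\
F(\bar\mu-\zeta c)-F(\bar\mu-d)&\ge F(v-d')-F(v).
\end{align*}
Since $\bar\mu\ge v+d$ and $H$ is nondecreasing,
\begin{align*}
F(\bar\mu)-F(\bar\mu-\zeta c)&\ge\int_0^\zeta H(v+d-uc)\,du\\
&=F(v+d)-F(v-d').
\end{align*}
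Combining the three inequalities, we obtain
\[
d\cdot z\ge F(\mu)-F(\mu-d)\ge F(v+d)-F(v)\ge d\cdot y,
\]
which is \eqref{eq:acc}.

The function $F(\cdot+c/\theta)$ is the sum of $F$ and the convex
nondecreasing function $\int_0^{1/\theta}H(\cdot+uc)\,du$. As
$Y\in\partial F(\nu(Y))$, there is a $y\in\partial F(w)$ with $y\ge Y$. For
$\alpha\ge1$ we have $\alpha y\in\partial F(\alpha w)$ and $\alpha y\ge Y$.
So \eqref{eq:acc} yields
$\sum_j\mathbf 1\{\mu_j>\alpha w_j\}c_j(z_j-Y_j)\ge0$. Now integrate
against $2\alpha^{-3}d\alpha$ over $[1,\infty)$.
\end{IEEEproof}

A reference schedule is not clipped and may send a whole packet in one rare
slot. Its advantage is bounded by a term that involves only the packets it
serves.

\begin{lemma}\label{lem:ref}
Let $S\subseteq\J$. Let $(\omega,y)$ be a random pair in which $\omega$ is
distributed as $(\mathbf h^1,\dots,\mathbf h^{L'})$,
$\Pi y\in\C(\omega)$, and $0\le y_j\le b_j\mathbf 1\{j\in S\}$. Then for
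every $Y\in\R_+^{\J}$,
\[
(1-\delta)\,\nu(Y)\cdot\E y\le c\cdot Y+\frac1\theta\sum_{j\in S}c_jY_j.
\]
\end{lemma}

\begin{IEEEproof}
Write $\nu=\nu(Y)$ and $\beta=\beta^\omega(\nu)$. By \eqref{eq:dual},
$\sigma_\omega(\beta)\le H_\omega(\nu)$. Therefore
\[
\nu\cdot y\le H_\omega(\nu)+\sum_{j\in S}b_j(\nu_j-\beta_{m(j)})^+.
\]
Since $H(\nu)=c\cdot Y$, it suffices to prove that
\begin{equation}\label{eq:own}
(1-\delta)\,\theta b_j\,\E_\omega(\nu_j-\beta_{m(j)})^+\le c_jY_j.
\end{equation}
Let $\zeta>0$ and $0\le u\le(\nu_j-\zeta-\beta_{m(j)})/c_j$. By
Lemma~\ref{lem:dual}, $\beta^\omega(\nu-uc)\le\beta$. Using
$\beta^\omega(\nu-uc)$ as a candidate in \eqref{eq:dual} at the point
$\nu-uc-\zeta e_j$ gives
\[
H_\omega(\nu-uc)-H_\omega(\nu-uc-\zeta e_j)\ge\theta b_j\zeta.
\]
For all other $u$ this difference is nonnegative. As $Y\in\partial F(\nu)$,
\begin{align*}
\zeta Y_j&\ge F(\nu)-F(\nu-\zeta e_j)\\
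&\ge(1-\delta)\,\theta b_j\zeta\,
\E_\omega(\nu_j-\zeta-\beta_{m(j)})^+/c_j.
\end{align*}
Divide by $\zeta$ and let $\zeta\downarrow0$ to obtain \eqref{eq:own}.
\end{IEEEproof}

\subsection{Scheduling for dynamic channels}
Let $\phi(n)$ be the first frame that begins at or after slot $n$. Packet
$j$ is admitted in frame $t_j=\phi(a_j)$. It is \emph{active} in a frame if
it has been admitted and has bits left at the start of the frame. Let
$I_0=[0,1)$ and $I_i=[2^{i-1},2^i)$ for $i\ge1$. The policy is
Algorithm~\ref{alg}, in which $q_j$ denotes the current backlog.

\begin{algorithm}
\caption{Clipped Idle State Learning}\label{alg}
\begin{algorithmic}
\FOR{each frame}
\STATE {\bf(1)} Set $\eta_j=0$ for the newly admitted packets. For the
active packets set $\mu_j=c_j\eta_j$ and $Q_j=q_j+\delta b_j$. For all
others let $\mu_j=Q_j=0$. Set $x=0$.
\FOR{each of the last $L'$ slots, with state $\mathbf h$}
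\STATE {\bf(2)} Set $\mu'_j=\mu_j\mathbf 1\{x_j<\theta b_j/\delta\}$ and
$y=X_{\mathbf h}(\mu')$.
\STATE {\bf(3)} Send $\min\{q_j,sy_j\}$ bits of each packet $j$, and add
$y$ to $x$.
\ENDFOR
\STATE {\bf(4)} Let $\omega$ be the tuple of these $L'$ states. Draw $u_i$
uniformly from $I_i$ and set
\[
\hat z=\sum_{i\ge0}|I_i|\,X_\omega(\mu-u_ic).
\]
\STATE {\bf(5)} For every packet active in this frame, update
\[
\eta_j\leftarrow\eta_j+\frac{\kappa}{b_j}
\big(Q_j-\hat z_j-\delta\eta_jx_j\big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step~(4) is an unbiased estimate of \eqref{eq:Z}. Only the terms with
$u_i<\max_j\eta_j$ can be nonzero, and $\eta_j$ grows by at most $2\kappa$
per frame. So the number of convex programs \eqref{eq:H} solved in this
step is logarithmic in $\kappa$ times the age of the oldest packet.
Step~(5) raises the predicted idle time if the prediction would clear less
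than the padded backlog $Q_j$. Its last term makes a packet pay for
service, so that a weight which is too high cannot hold the channel for
long. The payment caps of \cite{JLZ26b} serve a related purpose.

A superscript $t$ denotes a quantity in frame $t$, and $x^t$ is the value
of $x$ at the end of that frame. Let $\mathcal F_t$ be generated by the
channel states and the policy's random numbers before frame $t$.

\begin{lemma}\label{lem:frame}
In every frame $\eta_j\in\{0\}\cup[1,\infty)$, also after step~(5), and
\begin{gather}
x_j^t\le2\theta b_j/\delta,\qquad
\hat z_j^t\le2\theta b_j\eta_j^t,\label{eq:small}\\
\E\,c\cdot\hat z^t\le(1+\delta)\,\E\,\mu^t\cdot x^t.\label{eq:greedy}
\end{gather}
Moreover $\E[\hat z^t\mid\mathcal F_t]\ge z^t$ for some
$z^t\in\partial F(\mu^t)$.
\end{lemma}

\begin{IEEEproof}
Step~(2) gives $x_j\le\theta b_j/\delta+\theta b_j$. If
$\eta_j\in\{0\}\cup[1,\infty)$, the intervals $I_i$ that meet $[0,\eta_j)$
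have total length at most $2\eta_j$. This gives \eqref{eq:small}. The
updated value is then at least $(1-4\kappa\theta)\eta_j+\kappa\delta\ge1$,
so the first claims follow by induction.

The vector $X_\omega(\mu)$ can be split into $L'$ vectors that are feasible
in \eqref{eq:H} for the individual slots, by dividing each user's rates
proportionally among its packets. Let $S=\{j:x_j^t\ge\theta b_j/\delta\}$.
Packets outside $S$ keep their weight in step~(2) throughout the frame.
Comparing slot by slot,
\[
\mu\cdot x^t\ge H_\omega(\mu)-\sum_{j\in S}\mu_j\theta b_j
\ge H_\omega(\mu)-\delta\,\mu\cdot x^t.
\]
Given $\mathcal F_t$ and $\omega^t$, the mean of $\hat z^t$ is
$Z_{\omega^t}(\mu^t)$. Now \eqref{eq:cons} gives \eqref{eq:greedy}.

Finally, $\omega^t$ begins $\tau$ slots after the last slot of the previous
frame, and $Z_\omega\ge0$. By Definition~\ref{def:mix} we may take
$z^t=(1-\delta)\E_\omega Z_\omega(\mu^t)$.
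\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $\delta=\epsilon/30$, and let the fading of the
OFDM BC be $(\tau,\delta)$-mixing. For every traffic fixed in advance and
every reference schedule, Algorithm~\ref{alg} at speed $1+\epsilon$
satisfies
\begin{align*}
\E D&\le40\,\delta^{-7}\,(D^*+4\tau B),\\
\E D_{\rm pk}&\le40\,\delta^{-8}\,(D^*+4\tau B).
\end{align*}
In particular, with $\tau=1$ it is $200\,\delta^{-7}$-competitive for every
i.i.d.\ fading law and all $M$, $K$ and $\bar P$.
\end{theorem}

\begin{IEEEproof}
We apply $V$ to the lag of the policy behind the expected reference
schedule. Steps 1 and 2 bound the total increase of this potential, and
step~3 bounds its decrease in terms of the correct weights $\nu$. Step~4
shows that the learned weights $\mu$ do nearly as well. Potentials of the
lag are a standard tool \cite{IMP11}, and passing to expected allocations
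is the ex ante relaxation used for prophet inequalities \cite{Al14}.

Fix a horizon of $N$ frames. In the analysis no packet is active after
frame $N$, so that $Q^{N+1}=0$. A packet \emph{departs} in the last frame
in which it is active. Sums over $t$ run from $1$ to $N$, and all
quantities of the policy are bounded. Put
\[
A=\E\sum_tc\cdot Q^t,\qquad W=\E\sum_t\mu^t\cdot x^t.
\]

\emph{1) A deterministic reference.} Assume $D^*<\infty$. Let $q^{*n}$ be
the backlog of the reference schedule in slot $n$, and $x^{*n}$ the bits it
sends. Define $d_j\ge1$ by $b_jd_j=\sum_n\E q_j^{*n}$, and let
\[
T_j=\lceil d_j/(\delta L)\rceil+2,\qquad\Gamma=\sum_jc_jb_jT_j.
\]
Then
\begin{equation}\label{eq:Gamma}
3B\le\Gamma,\qquad L\Gamma\le(D^*+3\tau B)/\delta.
\end{equation}
Call $j$ \emph{young} in frame $t$ if $t_j\le t<t_j+T_j$. Call it
\emph{old} if it is active and $t\ge t_j+T_j$. Let $S_t$ be the
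deterministic set of young packets.

For $l\ge1$ let $\mathcal W_l=\{n\ge1:l-L'<n\le l\}$, and define
\[
r_j^t=\frac{\mathbf 1\{j\in S_t\}}{L'}\sum_{l:\phi(l)=t}\
\sum_{n\in\mathcal W_l}\E x_j^{*n}.
\]
Each $\mathcal W_l$ lies in a run of $L'$ consecutive slots. By
stationarity, Lemma~\ref{lem:ref} applies to the bits of the packets in
$S_t$ that are sent during $\mathcal W_l$. At most $L\le L'/(1-\delta)$
indices $l$ have $\phi(l)=t$. Hence, for all $Y\ge0$,
\begin{equation}\label{eq:refbound}
(1-\delta)^2\,\nu(Y)\cdot r^t\le c\cdot Y
+\frac1\theta\sum_{j\in S_t}c_jY_j.
\end{equation}
Since $r^t$ is deterministic, this may also be applied to a random $Y$.

The sequence $\E q_j^{*n}$ is nonincreasing for $n\ge a_j$ and sums to
$b_jd_j$. It is thus at most $\delta b_j$ at
$n=a_j+\lfloor d_j/\delta\rfloor$. Every earlier slot $n\ge a_j$ lies in
exactly $L'$ windows $\mathcal W_l$, and each of them has
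$t_j\le\phi(l)<t_j+T_j$. Therefore
\begin{equation}\label{eq:enough}
\sum_{t=t_j}^{t_j+T_j-1}r_j^t\ge(1-\delta)b_j.
\end{equation}

\emph{2) Growth of the lag.} Define
\[
P^1=(1+\delta)b,\qquad
P^{t+1}=\Big(P^t-\frac{1+\delta}{1-\delta}\,r^t\Big)^+.
\]
Then $P_j^{t_j}=(1+\delta)b_j$. By \eqref{eq:enough}, $P_j^t=0$ for
$t\ge t_j+T_j$. Let $\tilde Q_j^t=Q_j^t-sx_j^t$ if $j$ is active in both
frames $t$ and $t+1$, and $\tilde Q_j^t=0$ otherwise. Put
\begin{gather*}
Y^t=(Q^t-P^t)^+,\qquad\tilde Y^t=(\tilde Q^t-P^t)^+,\\
\Delta^t=V(Y^t)-V(\tilde Y^t),\qquad G=\E\sum_t\Delta^t.
\end{gather*}
A newly admitted packet has zero lag. So $Y^1=Y^{N+1}=0$ and
$Y^{t+1}=(\tilde Q^t-P^{t+1})^+$, and we have
\begin{equation}\label{eq:order}
\tilde Y^t\le Y^t,\qquad
\tilde Y^t\le Y^{t+1}\le\tilde Y^t+\frac{1+\delta}{1-\delta}\,r^t.
\end{equation}
By telescoping and Lemma~\ref{lem:V},
\begin{align*}
\sum_t\Delta^t&=\sum_t\big(V(Y^{t+1})-V(\tilde Y^t)\big)\\
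&\le\frac{1+\delta}{1-\delta}\sum_t\nu(Y^{t+1})\cdot r^t.
\end{align*}
Insert \eqref{eq:refbound}, and use $Y^{t+1}\le Q^{t+1}\le(1+\delta)b$ and
$(1+\delta)/(1-\delta)^3\le1+5\delta$. This gives
\begin{equation}\label{eq:G}
G\le(1+5\delta)A+2\Gamma/\theta.
\end{equation}

\emph{3) Decrease of the lag.} Write $\nu^t=\nu(Y^t)$. Let $\bar x^t$ equal
$x^t$ on the old packets and zero elsewhere, and put
$U=\E\sum_t\nu^t\cdot\bar x^t$. An old packet has
$Y_j^t=Q_j^t\ge\delta b_j$, so \eqref{eq:small} gives
$sx_j^t\le4\theta b_j/\delta\le\delta Y_j^t$. Thus the vector
$Y^t-s\bar x^t$ dominates both $\tilde Y^t$ and $(1-\delta)Y^t$. By
Lemma~\ref{lem:V},
\begin{align*}
\Delta^t&\ge V(Y^t)-V(Y^t-s\bar x^t)\\
&\ge s\,\nu(Y^t-s\bar x^t)\cdot\bar x^t
\ge s(1-\delta)\,\nu^t\cdot\bar x^t.
\end{align*}
Since $1/s\le1-\epsilon/2=1-15\delta$, we obtain
\begin{equation}\label{eq:U}
U\le(1-14\delta)\,G.
\end{equation}

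\emph{4) Accuracy of the learned weights.} Step~(5) of the algorithm
changes the weight of an active packet by $\xi_j^+-\xi_j^-$, where by
\eqref{eq:small}
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_j^+&=\kappa c_jQ_j/b_j\le2\kappa c_j,\\
\xi_j^-&=\kappa(c_j\hat z_j+\delta\mu_jx_j)/b_j\le4\kappa\theta\mu_j.
\end{aligned}
\end{equation}
Let $\mu_j^{\rm end}\ge0$ be the weight after the last update of packet
$j$, or zero if $t_j>N$. Put $R=\E\sum_jb_j\mu_j^{\rm end}$. Weights start
at zero, so
\begin{equation}\label{eq:budget}
\E\sum_{t,j}b_j\xi_j^+=\kappa A,\qquad
\E\sum_{t,j}b_j\xi_j^-=\kappa A-R.
\end{equation}
By \eqref{eq:greedy} the second sum is at most $\kappa(1+2\delta)W$. Hence
\begin{equation}\label{eq:AW}
(1-2\delta)A\le\frac{A}{1+2\delta}\le W+\frac R\kappa.
\end{equation}

To compare $W$ with $U$, define for scalars $\mu,w\ge0$
\[
\ell(\mu,w)=\big((\mu-w)^+\big)^2/\mu,\qquad\ell(0,w)=0.
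\]
Then $\ell(\mu,0)=\mu$, and $\ell$ is nonincreasing and $2$-Lipschitz in
$w$. For $w>0$ it is continuously differentiable in $\mu$, with
\[
\partial_\mu\ell=(1-w^2/\mu^2)^+,\qquad
\partial_\mu^2\ell\le\frac2{\max\{\mu,w\}}\ \text{ a.e.}
\]
In all cases $\mu\,\partial_\mu\ell\ge\mu-w$. Set
$w_j^t=\nu_j^t+c_j/\theta$ for old packets and $w_j^t=0$ for all others,
and let
\[
\Lambda^t=\sum_{j\text{ active in }t}b_j\ell(\mu_j^t,w_j^t)
+\sum_{j\text{ departed before }t}b_j\mu_j^{\rm end}.
\]
Then $\Lambda^1=0$ and $\E\Lambda^{N+1}=R$, and admissions do not change
$\Lambda$. We pass from $\Lambda^t$ to $\Lambda^{t+1}$ by first updating
$\mu$ and then replacing $w^t$ by $w^{t+1}$. A departing packet has
$w_j^{t+1}=0$, so its term becomes $b_j\mu_j^{\rm end}$, as required. There
are three contributions.

\emph{(a) The first-order term of the update.} For active $j$ let
$\gamma_j=\partial_\mu\ell(\mu_j^t,w_j^t)$. With sums over the active
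packets, this term is
\begin{equation}\label{eq:first}
\kappa\sum_j\gamma_jc_j(Q_j^t-\hat z_j^t)
-\kappa\delta\sum_j\gamma_j\mu_j^tx_j^t.
\end{equation}
The $\gamma_j$ are $\mathcal F_t$-measurable, because $P^t$ is
deterministic. Apply Lemma~\ref{lem:acc} to $\mu^t$, $Y^t$ and the vector
$z^t\ge0$ of Lemma~\ref{lem:frame}. Its coefficients $\bar\gamma_j$ vanish
on inactive packets. They equal $\gamma_j$ on old packets, and they are at
most $\gamma_j=1$ on active young packets. Hence
\[
\sum_j\gamma_jc_jz_j^t\ge\sum_j\bar\gamma_jc_jY_j^t
\ge\sum_{j\text{ old}}\gamma_jc_jQ_j^t.
\]
So the first sum in \eqref{eq:first} has conditional mean at most
$\sum_{j\in S_t}c_jQ_j^t\le2\sum_{j\in S_t}c_jb_j$. The second sum is at
least
\[
(\mu^t-w^t)\cdot x^t=\mu^t\cdot x^t-\nu^t\cdot\bar x^t
-c\cdot\bar x^t/\theta.
\]
Before its last frame a packet is allocated less than $b_j$ in total, so
$\sum_tx_j^t\le2b_j$. The expected sum of \eqref{eq:first} over all frames
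is therefore at most
\[
2\kappa\Gamma-\kappa\delta\,(W-U-2B/\theta).
\]

\emph{(b) The remainder of the update.} This vanishes for young packets.
For an old packet the weight stays above $\mu_j/2$ during the update, since
$4\kappa\theta\le1/2$. By Taylor's theorem, \eqref{eq:xi} and
$w_j\ge c_j/\theta$, the remainder is at most $b_j$ times
\[
\frac{(\xi_j^+)^2+(\xi_j^-)^2}{\max\{w_j,\mu_j/2\}}
\le2\kappa\theta\,\xi_j^++8\kappa\theta\,\xi_j^-.
\]
By \eqref{eq:budget} the expected total is at most
$10\kappa^2\theta A=\kappa\delta^2A$.

\emph{(c) The change of $w$.} The term of a young packet cannot increase.
Let $\tilde\nu=\nu(\tilde Y^t)$ and
$\pi_j=\nu_j^tY_j^t-\tilde\nu_j\tilde Y_j^t$ for $j\in\J$. By
\eqref{eq:order} and Lemma~\ref{lem:V},
\[
\tilde\nu\le\nu^t\wedge\nu^{t+1},\qquad\pi_j\ge0,\qquad
\sum_j\pi_j=2\Delta^t.
\]
Recall that $Y_j^t\ge\delta b_j$ for old packets. If an old packet stays,
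its term increases by at most
\[
2b_j(\nu_j^t-\nu_j^{t+1})^+\le\frac2\delta Y_j^t(\nu_j^t-\tilde\nu_j)
\le\frac2\delta\pi_j.
\]
If it departs, then $\tilde Y_j^t=0$, and the increase is at most
$2b_jw_j^t\le2\pi_j/\delta+2c_jb_j/\theta$. The expected total is at most
$4G/\delta+2B/\theta$.

Adding (a), (b) and (c) gives
\[
R+\kappa\delta(W-U)\le2\kappa\Gamma+\kappa\delta^2A+\frac{4G}\delta
+\frac{2(1+\kappa\delta)B}\theta.
\]
Divide by $\kappa\delta\ge1$. We have $4/(\kappa\delta^2)=\delta$, and
$2\Gamma/\delta+4B/\theta\le3\Gamma/\theta$ by \eqref{eq:Gamma}. Thus
\begin{equation}\label{eq:WU}
W+\frac R\kappa\le U+\delta A+\delta G+\frac{3\Gamma}\theta.
\end{equation}

\emph{5) Conclusion.} Using \eqref{eq:AW}, \eqref{eq:WU}, \eqref{eq:U} and
\eqref{eq:G} in this order,
\begin{align*}
(1-3\delta)A&\le(1-13\delta)G+3\Gamma/\theta\\
&\le(1-8\delta)A+5\Gamma/\theta.
\end{align*}
Hence $A\le\Gamma/(\delta\theta)$, and \eqref{eq:Gamma} gives
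\[
LA\le40\,\delta^{-7}(D^*+3\tau B).
\]
This holds for every $N$, and so also for the limit of $A$ as
$N\to\infty$. A packet waits fewer than $L$ slots for admission. While it
is active in frame $t$, its backlog is at most $Q_j^t$, and
$b_j\le Q_j^t/\delta$. Therefore $\E D\le LB+LA$ and
$\E D_{\rm pk}\le LB+LA/\delta$. Both bounds now follow from
$L\le\tau/\delta$. The last claim follows from $B\le D^*$.
\end{IEEEproof}

For an unending arrival sequence, the theorem can be applied to the packets
of the first $n$ slots. By causality, it then bounds the backlog cost
accumulated in those slots. So the policy has a finite time-averaged
expected cost whenever the reference delay of these packets is $O(n)$.

\section{Lower Bounds}
The following examples show that the rate margin cannot be removed, that
some assumption on the fading is needed, and that the ergodic region is not
a sufficient description of the channel. The first adapts a known type of
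construction for machines with assignment restrictions \cite{GK07}.

By \emph{ergodic prediction} we mean the continuous-time form of
Algorithm~2 in \cite{ZW07}, with general per-user costs $c_m$. Let
$\C_{\rm erg}$ be the ergodic capacity region. Given the user backlogs $q$,
the policy finds $\eta\ge0$ with $q=\int_0^\infty r(u)\,du$, where $r(u)$
maximizes $\sum_mc_m(\eta_m-u)r_m$ over $s\,\C_{\rm erg}$. It then
maximizes $\sum_mc_m\eta_mr_m$ over $s\,\C(\mathbf h^n)$.

\begin{theorem}\label{thm:lower}
(a) For each $0<\epsilon\le1/12$ there is a static OFDM BC with two users
on which no causal policy of speed $1+\epsilon$ is
$1/(1600\epsilon)$-competitive.

(b) For all $s,\rho\ge1$ there is an OFDM BC with nonstationary fading on
which no causal policy of speed $s$ is $\rho$-competitive.

(c) For all $s,\rho\ge1$ there are an OFDM BC with two users and i.i.d.\
fading, and costs $c_1,c_2$, for which ergodic prediction at speed $s$ is
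not $\rho$-competitive.
\end{theorem}

\begin{IEEEproof}
In each part $N$ is a large integer. In (a) and (b) all costs are $1$.

(a) Take three subcarriers, with gains $(1,1,0)$ for user~1 and $(0,1,1)$
for user~2. Measure data in units of $\log(1+\bar P/3)$. The region
contains $(2,1)$ and $(1,2)$. Each subcarrier carries a sum rate of at most
$\log(1+\bar P)$. So for large $\bar P$, every rate vector at speed
$1+\epsilon$ has $r_m\le2+4\epsilon$ and $r_1+r_2\le3+6\epsilon$.

Give each user $2N$ units in slot~1. After $N$ slots at least $N/2$ units
remain. Hence one user, say user~1, has expected backlog at least $N/4$.
Give this user $2$ units in each of the next
$T=\lfloor N/(32\epsilon)\rfloor$ slots. Its expected backlog stays at
least $N/4-4\epsilon T\ge N/8$, so $\E D\ge TN/8$. The constant rates
$(2,1)$ give $D^*\le6N^2+2T$. The ratio of these bounds tends to
$1/(1536\epsilon)$.

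(b) Take one subcarrier and $M\ge2s$ users, each with one bit in slot~1.
All gains are equal and give sum rate $1$, except that one uniformly chosen
user has gain $0$ in slots $2,\dots,N+1$. Serving this user first gives
$D^*\le M^2$. Under a causal policy its expected backlog after slot~1 is at
least $1-s/M\ge1/2$. Hence $\E D\ge N/2$.

(c) Take one subcarrier. In the normal state the two gains are equal, and
the region is $r_1+r_2\le1$. With probability $1/(2N)$ the gain of user~1
is instead so large that its ergodic single-user rate exceeds $N+5s$. Let
$c_1=1$ and $c_2=1/N$. User~2 receives $5sN$ bits in slot~1, and user~1
receives one bit in each of the slots $1,\dots,N$. Giving priority to
user~1 yields $D^*=O(s^2N)$.

In the first $N$ slots we have $c\cdot q\le N+5s$. The argument for
\eqref{eq:cons} gives
$\max_{r\in s\C_{\rm erg}}\sum_mc_m\eta_mr_m=c\cdot q$, so $\eta_1\le1$.
User~2 has rate at most $s$, so $\eta_2\ge q_2/s\ge4N$. Hence
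$c_1\eta_1<c_2\eta_2$, also if the $\eta_m$ are rounded to whole slots, and
user~1 is not served in the normal state. With probability at least $1/2$
the first $N$ states are all normal. Therefore $\E D\ge N^2/4$.
\end{IEEEproof}

\section{Conclusion}
Idle state prediction, once it is clipped and learned from the observed
states, gives a universal delay guarantee for the OFDM BC. With a rate
margin $\epsilon$, i.i.d.\ fading and traffic independent of the fading,
knowledge of the statistics and of the entire future reduces the mean delay
by at most a factor that depends on $\epsilon$ alone. The proof applies to
all compact, convex, down-closed regions with a submodular weighted sum
rate.

The best possible factor lies between $\Omega(\epsilon^{-1})$ and
$O(\epsilon^{-7})$, and its order remains open. We also do not know whether
the additive mixing term is necessary for stationary fading.

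\end{document}
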